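# Exploration through Plug-in Solvers: Minimax Regret with Private Rewards in Linear Mixture MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the plug-in approach to reward-free reinforcement learning, a learner explores, outputs a transition model, and leaves planning to users who bring their own rewards and solvers. We ask whether the trajectories of these users can replace the exploration phase. In each of $K$ episodes, the learner either explores at its own expense or publishes a linear mixture model, in which a user plans for a reward that the learner never sees. The answer depends on the *slack* of the model class: the factor by which the set of plausible parameters can be enlarged before some model stops being well defined. For dimension $d$, horizon $H$, and large but subexponential $K$, there is a threshold at slack $\tilde\Theta(\sqrt{dH})$. Below it, the minimax regret is $\tilde\Theta(d^{2/3}H^{4/3}K^{2/3})$ and a separate exploration phase is optimal. Above it, no exploration phase is needed and the minimax regret is $\tilde\Theta(d^{3/2}H^2\sqrt K)$, which is $\sqrt{dH}$ times the regret with known rewards. As a corollary, the $d^{3/2}$ rate of linear Thompson sampling is optimal among all algorithms that access an adaptively chosen action set only by linear optimization during its own round.

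## 1 Introduction

A learned transition model can be reused for many tasks. Chen, Hu, Yang and Wang (2022) made this precise for linear mixture MDPs. Their learner explores without rewards and returns one well-defined model. Any planner can then be plugged into that model, for any reward. They showed that $\tilde\Theta(d^2H^3/\epsilon^2)$ episodes are necessary and sufficient for accuracy $\epsilon$, when $d\ge H$ and $\epsilon$ is small.

In that scheme, learning ends when the model is released. However, the people who use the model act in the same environment, and their trajectories are data. This raises a question:

> Can the learner skip the exploration phase and let the users' plug-in solvers explore, steering them only through the models it publishes?

The learner remains reward-free, so it does not know which model is optimistic for the next user. We measure performance by the users' total regret, and charge $H$ for each episode in which the learner explores on its own.

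Existing results leave a wide gap. An optimal reward-free algorithm followed by a fixed model has regret $\tilde O(d^{2/3}H^{4/3}K^{2/3})$. The best lower bound we know of is the $\Omega(dH^{3/2}\sqrt K)$ bound for known rewards (Zhou et al., 2021). We close this gap in terms of the slack $\kappa$ of Definition 1. The table omits logarithmic factors and the conditions on $K$, which are stated in the theorems.

| Rewards | Slack | Regret | Own exploration | Theorems |
|---|---|---|---|---|
| private | $2\le\kappa\ll\sqrt{dH}$ | $\Theta(d^{2/3}H^{4/3}K^{2/3})$ | necessary | 1, 2 |
| private | $\kappa\gg\sqrt{dH}$ | $\Theta(d^{3/2}H^2\sqrt K)$ | not needed | 3, 4 |
| disclosed after each episode | $\kappa\ge2$ | $O(dH^{3/2}\sqrt K)$ | not needed | 5 |

The main contribution is the pair of lower bounds, which hold for every learner. In both, each user has a secret action that is correlated with the true parameter but exactly uniform given everything the learner has seen. No published model is likely to make that action attractive, so the learner never observes it.

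## 2 Related Work

**Reward-Free Exploration and the Plug-in Approach.** Jin et al. (2020) formulated reward-free exploration. For linear mixture MDPs (Ayoub et al., 2020), it was studied by Zhang et al. (2021), Chen et al. (2022) and Zhang et al. (2023). In these works the learner controls the exploration policy. Our Algorithm 1 follows the two-phase design of Chen et al. Our estimator is a weighted version of the regression on all next states used by Li et al. (2024).

**Randomized Exploration.** Linear Thompson sampling with inflated variance has regret $\tilde O(d^{3/2}\sqrt K)$ (Agrawal & Goyal, 2013; Abeille & Lazaric, 2017). Algorithm 2 applies this idea to transition models. Hamidi & Bayati (2020) showed that Thompson sampling can fail without inflation, by offering it an uninformative arm together with an arm aligned with its estimation error. This is the closest precursor of our lower bounds, but it concerns one family of algorithms.

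The rate $d\sqrt K$ is attainable, up to logarithms, on smooth and strongly convex action sets (Abeille et al., 2025). Gopalan (2027) attains it on an arbitrary compact action set with one linear optimization per round. Corollary 1 rules out such a guarantee for adaptively changing sets. Optimistic posterior sampling (Zhang, 2022; Agarwal & Zhang, 2022) avoids inflation by favoring models with high value on past tasks. It must therefore know those tasks, and we borrow the idea for Theorem 5. Goo & Hong (2026) analyze posterior sampling in linear mixture MDPs under a prior, with known rewards.

**Exploration through Other Agents.** In incentivized exploration, a principal recommends actions to Bayesian agents whose objective it knows (Kremer et al., 2014; Simchowitz & Slivkins, 2024). Our users trust the model but keep their objective private. Hanna et al. (2023) reduce linear bandits with i.i.d. contexts to choosing a parameter and acting greedily. The geometric fact that a ball can hide a long spike from an optimization oracle comes from the study of radii of convex bodies (Brieden et al., 2001).

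## 3 Preliminaries

### 3.1 Episodic MDPs

The state and action spaces are finite, and no bound depends on their sizes. An episode starts at a fixed state $s_1$ and produces a trajectory $(s_1,a_1,\dots,s_H,a_H,s_{H+1})$. A reward is a collection $R=(R_h)_{h\in[H]}$ with $R_h(s,a)\in[0,1]$.

Throughout, $\iota=\log(32dHK)$, and $c,C$ denote positive absolute constants. We write $\|x\|$ for the Euclidean norm and $\|x\|_A^2=x^\top Ax$.

### 3.2 Linear Mixture MDPs

A model $\theta=(\theta_1,\dots,\theta_H)\in(\mathbb R^d)^H$ has transitions
$$P_h^\theta(s'|s,a)=P^0(s'|s,a)+\langle\phi(s,a,s'),\theta_h\rangle .$$
The nominal kernel $P^0$ and the features $\phi$ are known, and $\sum_{s'}\phi(s,a,s')=0$. The model is *well defined* if all these probabilities are nonnegative. The true model $\theta^*$ is known to satisfy $\|\theta_h^*\|\le1$ for all $h$. We write $V^\pi(\theta,R)$ for the expected return of policy $\pi$, and $V^*(\theta,R)=\max_\pi V^\pi(\theta,R)$.

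**Definition 1.** The class $(P^0,\phi)$ has *slack* $\kappa$ if every model with $\max_h\|\theta_h\|\le\kappa$ is well defined.

Slack compares the distance from the nominal model to the nearest ill-defined one with the initial uncertainty. We always assume $\kappa\ge2$. The features $(P^0,\phi)/\sqrt2$ and parameters $\sqrt2(1,\theta_h^*)$ then form a linear mixture MDP of dimension $d+1$ in the normalization of Chen et al. (2022), with $B=2$.

Slack $\kappa$ is equivalent to $\kappa\|\phi(s,a,s')\|\le P^0(s'|s,a)$ for all triples. Define the score and the information matrix by
$$\psi=\phi/P^0,\qquad F(s,a)=\sum_{s'}P^0(s'|s,a)\,\psi(s,a,s')\psi(s,a,s')^\top ,$$
with $0/0=0$. Then $\|\psi\|\le1/\kappa$ and $\operatorname{tr}F\le1/4$. If $\|\theta_h\|\le\kappa/2$, then $\frac12P^0\le P_h^\theta\le\frac32P^0$.

### 3.3 Plug-in Users with Private Rewards

In episode $k\in[K]$, a user arrives with a reward $R_k$. The learner does not see $R_k$, and does one of two things.

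- It **publishes** a well-defined model $\tilde\theta_k$. The user runs any $\epsilon_{\rm opt}$-optimal solver and executes its output $\pi_k$, so that $V^{\pi_k}(\tilde\theta_k,R_k)\ge V^*(\tilde\theta_k,R_k)-\epsilon_{\rm opt}$. The episode costs $V^*(\theta^*,R_k)-V^{\pi_k}(\theta^*,R_k)$.
- It **explores** with a policy $\pi_k$ of its own. The episode costs $H$.

In both cases the learner then observes the states and actions of the trajectory. The regret $\mathrm{Reg}(K)$ is the expected total cost.

Users may be adaptive. The reward $R_k$ can depend on $\theta^*$, on earlier episodes and on private coins, but not on the learner's fresh random draw in episode $k$.

## 4 Two-Phase Learning with Plug-in Solver

### 4.1 Algorithm

All our algorithms share one estimator. Let $F_{t,h}$ and $\psi_{t,h}$ be the information matrix and score observed at step $h$ of episode $t$. Set $\lambda=d\iota$, $\beta=9\sqrt\lambda$, and
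$$\Sigma_{k,h}=\sum_{t<k}F_{t,h},\qquad \Lambda_{k,h}=\lambda I+\Sigma_{k,h},$$
$$\hat\theta_{k,h}\in\arg\min_{\|x\|\le1}\Big\{\tfrac12\|x\|^2_{\Sigma_{k,h}}-x^\top\sum_{t<k}\psi_{t,h}\Big\}.$$
Define the nested confidence sets
$$\mathcal C_k=\big\{\theta:\ \|\theta_h\|\le1\text{ and }\|\theta_h-\hat\theta_{t,h}\|_{\Lambda_{t,h}}\le2\beta\ \text{ for all }t\le k,\ h\in[H]\big\}.$$
If an algorithm must choose from an empty set, it publishes $\theta=0$.

**Algorithm 1 (explore, then publish).**

1. Set $N=\min\{K,\lceil(d\iota K)^{2/3}H^{1/3}\rceil\}$.
2. In each episode $k\le N$, explore with a policy attaining
$$\Delta_k=\max_{\pi,R}\ \max_{\theta,\theta'\in\mathcal C_k}\big[V^\pi(\theta,R)-V^\pi(\theta',R)\big].$$
3. In all later episodes, publish one fixed member of $\mathcal C_N$.

### 4.2 Regret

The first theorem is the baseline.

**Theorem 1.** For every class with slack $\kappa\ge2$, Algorithm 1 satisfies
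$$\mathrm{Reg}(K)\le C(d\iota)^{2/3}H^{4/3}K^{2/3}+K\epsilon_{\rm opt}.$$

Algorithm 1 ignores the users' trajectories. When the slack is small, no use of these trajectories improves its worst-case rate.

**Theorem 2.** Let $H\ge3$ and $2\le\kappa\le\frac1{128}\sqrt{dH/\iota}$. For each statement below there is a class with slack $\kappa$ on which it holds. The regret is the worst case over $\theta^*$ and over users with exact solvers.

- **(a)** If $K\ge\kappa^3d^2H$, every learner has regret at least $c\,d^{2/3}H^{4/3}K^{2/3}$.
- **(b)** If $K\ge\kappa^3d^2H$, every learner has regret at least $c\,\kappa^{-2/3}d^{2/3}H^{4/3}K^{2/3}$, even when all users share one fixed reward.
- **(c)** Every learner that never explores has regret at least $cHK/\kappa$, even when all users share one fixed reward.

The two theorems are proved in Appendices A and C.

## 5 Improving the Dependence on $K$

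With more slack, the learner can publish exaggerated random models. Such a model gives each user's optimal policy a chance to look attractive, whatever the reward is.

### 5.1 Algorithm

**Algorithm 2 (randomized publication).** Set $\sigma=\beta\sqrt H$ and $m=2\sqrt{d+\iota}$. In each episode $k$:

1. Draw $x_h\sim\mathcal N(\hat\theta_{k,h},\sigma^2\Lambda_{k,h}^{-1})$ independently for $h\in[H]$.
2. Publish $x$ if $\max_h\|x_h-\hat\theta_{k,h}\|_{\Lambda_{k,h}}\le2\sigma m$. Otherwise publish $\hat\theta_k$.

This learner never plans and never explores. Given $\psi$ and $F$ along the trajectory, each episode requires $H$ convex quadratic programs and $H$ Gaussian draws in dimension $d$.

### 5.2 Regret

**Theorem 3.** If $\kappa\ge76\sqrt{H(d+\iota)}$, then Algorithm 2 publishes only well-defined models, and
$$\mathrm{Reg}(K)\le C\,dH^2\iota\sqrt{(d+\iota)K}+3K\epsilon_{\rm opt}.$$

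The slack required here matches the threshold in Theorem 2 up to logarithms. The regret exceeds the known-reward rate by a factor of $\sqrt{dH}$, and further slack does not remove this factor.

**Theorem 4.** Let $H\ge3$, $\kappa\ge2$, $dH\ge8192\,\iota$ and $K\ge8\kappa^3(d+\iota)^3H/d$. There is a class with slack $\kappa$ on which every learner, for some $\theta^*$ and some users with exact solvers, has
$$\mathrm{Reg}(K)\ge c\,\min\Big\{d^{3/2}H^2\sqrt{K/\iota},\ \ d^{2/3}H^{4/3}K^{2/3}\Big\}.$$

The first term is the smaller one when $K\ge d^5H^4$. For large slack, the better of Algorithms 1 and 2 is therefore optimal up to logarithms throughout the range of Theorem 4.

The case of a single informative transition gives a result about linear bandits.

**Corollary 1.** Consider linear bandits with actions and parameter in the unit ball of $\mathbb R^d$ and rewards in $\{\pm1\}$. The action set of each round may depend on the parameter and the past. Suppose an algorithm accesses each action set only through $Q$ calls to a linear optimization oracle during that round, and plays one of the answers. If $K\ge d^3$ and $d\ge2048\log(32KQ)$, its worst-case regret over $K$ rounds is at least
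$$c\,d^{3/2}\sqrt{K/\log(32KQ)}.$$

Linear Thompson sampling has $Q=1$ and matches this bound up to logarithms.

The last result shows that the losses above come from the privacy of the rewards. Having to publish before the reward is known does not cause them.

**Theorem 5.** Suppose $R_k$ is disclosed at the end of episode $k$. For every class with slack $\kappa\ge2$, there is a learner that never explores and has
$$\mathrm{Reg}(K)\le C\,dH^{3/2}\iota\sqrt K+K\epsilon_{\rm opt}.$$

Theorem 3 is proved in Appendix B, Theorem 4 and Corollary 1 in Appendix C, and Theorem 5 in Appendix D.

## 6 Conclusion

In the worst case over model classes, plug-in users can replace the exploration phase exactly when the learner has room to exaggerate its uncertainty by about $\sqrt{dH}$. The same factor is then the price of not knowing their rewards.

The lower bounds have a specific scope. They concern learners that publish a model from the given class, as in Chen et al. (2022). They use exponentially many actions, and they require $\log K=O(dH/\kappa^2)$ in Theorem 2 and $\log K=O(dH)$ in Theorem 4. In Theorem 2, the slack is limited by states that are never visited. Theorems 2(a) and 4 use adaptive users. We have not determined the sharp rate for rewards fixed in advance, or the behavior inside the logarithmic window around the threshold.

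## A Omitted Details in Section 4

The standard facts (E1)–(E5) used below are listed in Appendix E.

### A.1 High-probability Event

**Lemma 1.** For any learner, the following event $\mathcal E$ has probability at least $1-1/K$:
$$\|\hat\theta_{k,h}-\theta_h^*\|_{\Lambda_{k,h}}\le\beta\quad\text{for all }k\le K+1,\ h\in[H].$$

*Proof.* Fix $h$. Let $z_t=\psi_{t,h}-F_{t,h}\theta_h^*$ and $Z_k=\sum_{t<k}z_t$. Condition on everything before transition $h$ of episode $t$. Since $P_h^{\theta^*}=P^0(1+\psi^\top\theta_h^*)$ and $\sum_{s'}P^0\psi=0$, we have
$$\mathbb Ez_t=0,\qquad \|z_t\|\le1,\qquad \mathbb E(v^\top z_t)^2\le2\|v\|^2_{F_{t,h}}.$$
Because $e^y\le1+y+y^2$ for $y\le1$, the process $\exp(v^\top Z_k-2\|v\|^2_{\Sigma_{k,h}})$ is a supermartingale whenever $\|v\|\le1$.

Take a $1/K$-net of the ball of radius 2 with at most $(5K)^d$ points, by (E1). Apply (E2) with $v=x/8$ for each net point $x$ and each $h$. Since $\log(HK(5K)^d)\le2d\iota$, with probability at least $1-1/K$,
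$$x^\top Z_k\le\tfrac14\|x\|^2_{\Sigma_{k,h}}+16d\iota$$
for all net points and all $k,h$. As $\|Z_k\|\le K$ and $\|\Sigma_{k,h}\|\le K/4$, this extends to all $\|x\|\le2$ after adding 2 to the right side.

Now take $x=\hat\theta_{k,h}-\theta_h^*$. Comparing the objective at $\hat\theta_{k,h}$ and $\theta_h^*$ gives $\frac12\|x\|^2_{\Sigma_{k,h}}\le x^\top Z_k$. Hence
$$\|x\|^2_{\Lambda_{k,h}}\le64d\iota+8+4\lambda\le\beta^2.\qquad\square$$

### A.2 Value Error

Define the uncertainty of a policy under the true model by
$$U_k(\pi)=\mathbb E_{\theta^*,\pi}\sum_{h=1}^H\operatorname{tr}\big(\Lambda_{k,h}^{-1}F(s_h,a_h)\big).$$

**Lemma 2.** Suppose $\|\theta_h\|\le\kappa/2$ and $\|\theta_h-\theta_h^*\|_{\Lambda_{k,h}}\le\rho$ for all $h$. Then for all $\pi$ and $R$,
$$|V^\pi(\theta,R)-V^\pi(\theta^*,R)|\le H\Big(\mathbb E_{\theta^*,\pi}\sum_h\|\theta_h-\theta_h^*\|^2_{F(s_h,a_h)}\Big)^{1/2}\le H\rho\sqrt{U_k(\pi)}.\tag{1}$$
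Moreover, every learner satisfies
$$\mathbb E\sum_{k\le K}U_k(\pi_k)\le2dH\iota.\tag{2}$$

*Proof.* By $\mathrm{KL}\le\chi^2$ and $P_h^\theta\ge P^0/2$,
$$\mathrm{KL}\big(P_h^{\theta^*}(\cdot|s,a)\,\|\,P_h^\theta(\cdot|s,a)\big)\le2\|\theta_h-\theta_h^*\|^2_{F(s,a)}\le2\rho^2\operatorname{tr}\big(\Lambda_{k,h}^{-1}F(s,a)\big).$$
Returns lie in $[0,H]$, so the chain rule and Pinsker's inequality give (1).

For (2) we use the elliptical potential argument (Abbasi-Yadkori et al., 2011). The eigenvalues of $\Lambda_{k,h}^{-1/2}F_{k,h}\Lambda_{k,h}^{-1/2}$ lie in $[0,1]$, where $y\le2\log(1+y)$. Therefore
$$\sum_{k\le K}\operatorname{tr}(\Lambda_{k,h}^{-1}F_{k,h})\le2\log\det(\Lambda_{K+1,h}/\lambda)\le2d\log(1+K)\le2d\iota.$$
Sum over $h$ and take expectations. $\square$

### A.3 Proof of Theorem 1

On $\mathcal E$, we have $\theta^*\in\mathcal C_k$, and every member of $\mathcal C_k$ satisfies (1) with $\rho=3\beta$. Thus $\Delta_k\le6H\beta\sqrt{U_k(\pi_k)}$. The sets are nested, so $\Delta_k$ is nonincreasing. By Cauchy–Schwarz and (2),
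$$\mathbb E[\Delta_N\mathbf 1_{\mathcal E}]\le6H\beta\sqrt{2dH\iota/N}.$$
On $\mathcal E$, each episode after the $N$-th costs at most $2\Delta_N+\epsilon_{\rm opt}$. The complement of $\mathcal E$ contributes at most $H$ to the regret. Hence
$$\mathrm{Reg}(K)\le H(N+1)+C(K-N)\,dH^{3/2}\iota/\sqrt N+K\epsilon_{\rm opt}.$$
Substituting the value of $N$ proves the theorem. $\square$

## B Omitted Details in Section 5

We prove Theorem 3. Let $T(x)$ be the model published when the draw is $x$. Each of its blocks has norm at most
$$1+2\sigma m/\sqrt\lambda=1+18m\sqrt H\le\kappa/2,$$
so $T(x)$ is well defined.

Fix $k$, and condition on the past and on $R_k$, which we drop from the notation. Assume that the inequalities of Lemma 1 hold at episode $k$. This is determined by the past, and the episodes where it fails contribute at most $H$ to the regret. Every $T(x)$ then satisfies (1) with $\rho=3\sigma m$.

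Let $\nu$ be the law of $x$, and let $\nu^*$ be the same Gaussian recentered at $\theta^*$. Put
$$f(x)=V^*(T(x)),\qquad u=\big(\mathbb E\,U_k(\pi_k)\big)^{1/2},$$
where the expectation is over $x\sim\nu$ and the solver.

**Step 1: a perturbation centered at the truth is optimistic on average.** Let $G$ be the event that $\|x_h-\theta_h^*\|_{\Lambda_{k,h}}\le\sigma m$ for all $h$. Since $m\ge\sqrt d+\sqrt{2\iota}$, (E3) gives $\nu^*(G)\ge1-1/K$. On $G$ we have $T(x)=x$, because $\beta\le\sigma m$.

Under $\nu^*$ conditioned on $G$, the blocks $x_h$ are independent with means $\theta_h^*$. The value of a fixed policy is affine in each block separately. For a policy $\pi^*$ that is optimal under $\theta^*$, it follows that
$$\mathbb E_{\nu^*}f\ge\nu^*(G)\,\mathbb E_{\nu^*}[V^{\pi^*}(x)\mid G]=\nu^*(G)\,V^*(\theta^*)\ge V^*(\theta^*)-H/K.$$

**Step 2: change of center.** By (E3) and $\sigma^2=H\beta^2$, we have $\chi^2(\nu^*\|\nu)\le e-1\le2$. Cauchy–Schwarz gives
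$$\mathbb E_{\nu^*}f-\mathbb E_\nu f\le\sqrt{2\operatorname{Var}_\nu f}.$$

**Step 3: the executed policy controls the variance.** Let $x'$ be an independent copy of $x$, a device also used by Abeille et al. (2025). By symmetry, $\operatorname{Var}_\nu f=\mathbb E(f(x)-f(x'))_+^2$. The policy $\pi_k$ computed from $T(x)$ is also available in $T(x')$. Applying (1) twice,
$$f(x)-f(x')\le\epsilon_{\rm opt}+V^{\pi_k}(T(x))-V^{\pi_k}(T(x'))\le\epsilon_{\rm opt}+2H\rho\sqrt{U_k(\pi_k)}.$$
Therefore $\sqrt{\operatorname{Var}_\nu f}\le\epsilon_{\rm opt}+2H\rho u$.

**Step 4: summation.** By (1) again,
$$\mathbb E_\nu f-\mathbb E\,V^{\pi_k}(\theta^*)\le\epsilon_{\rm opt}+H\rho u.$$
Combining the four steps, the conditional expected cost of episode $k$ is at most $H/K+3\epsilon_{\rm opt}+4H\rho u$. Cauchy–Schwarz and (2) yield
$$\mathrm{Reg}(K)\le2H+3K\epsilon_{\rm opt}+4H\rho\sqrt{2dH\iota K}.$$
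Finally, $\rho=54\sqrt{dH\iota(d+\iota)}$. $\square$

## C The Lower Bounds

### C.1 Hard Instances

Let $n=\lfloor(H-1)/2\rfloor\ge H/4$ and $D=dn$. A vector $a\in\mathbb R^D$ has coordinates $a_i$ and blocks $a^1,\dots,a^n\in\mathbb R^d$. To a model $\theta$ we associate
$$w=\sqrt d\,(\theta_2,\dots,\theta_{n+1})\in\mathbb R^D.$$
The true model has $w=\omega$, where $\omega$ is uniform on $\{\pm1\}^D$, and its other blocks are zero. It suffices to bound the regret averaged over $\omega$.

**Actions.** The action set consists of the *spikes* $\{\pm1\}^D$ and a set $\mathcal B$ of *decoys*. There are two versions.

- In the *sphere version*, used for Theorem 4, $\mathcal B$ is a finite $\frac12$-net of the unit sphere of $\mathbb R^D$, scaled by $r=\sqrt{8\iota}$. Thus $\max_{a\in\mathcal B}\langle a,w\rangle\ge r\|w\|/2$ for every $w$.
- In the *guarded version*, used for Theorem 2, $\mathcal B=\{0\}$.

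**Transitions.** Fix $\eta>0$. Only the first action matters. Action $a$ at $s_1$ leads to the state $(a,j,j)$, with $j$ uniform on $[n]$. The last entry is a timer: $(a,j,t)$ moves to $(a,j,t-1)$ when $t>1$. At step $h$, the state $(a,j,1)$ moves to one of two absorbing states $(a,\pm)$ with probabilities
$$\tfrac12\big(1\pm\eta\sqrt d\,\langle a^j,\theta_h\rangle\big).$$
This state is reached only at step $j+1$, where the probabilities equal $\frac12(1\pm\eta\langle a^j,w^j\rangle)$.

The guarded version also has one unreachable state for each $y$ in a finite $\frac12$-net of the unit sphere of $\mathbb R^d$. It moves to $(0,\pm)$ with probabilities $\frac12(1\pm\langle y,\theta_h\rangle/\kappa)$. Every well-defined model then has $\|\theta_h\|\le2\kappa$, and so $\|w\|\le2\kappa\sqrt D$.

Both versions have slack $\kappa$ provided that
$$\kappa\eta\sqrt d\,\max_{a,j}\|a^j\|\le1.\tag{3}$$
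This holds if $\eta\le1/(\kappa d)$ in the guarded version, and if $\eta\le1/(2\kappa(d+\iota))$ in the sphere version. It implies $\eta d\le\frac12$ and $|\eta\langle a^j,\omega^j\rangle|\le\frac12$.

**Users.** Each user has a secret spike $b$ and the *menu* $M=\mathcal B\cup\{b\}$. The user's reward is:

- 1 for taking an action of $M$ at step 1;
- 1 in each state $(a,+)$ with $a\in M$, at each of the steps $n+2,\dots,2n+1$;
- in the guarded version, $\eta d/16$ in the state $(0,-)$ at the same steps;
- 0 otherwise.

In any well-defined model, a first action outside $M$ has value 0. A first action $a\in M$ has value
$$1+\frac n2+\frac\eta2\,v(a,w)\ \ge1,\qquad v(a,w)=\begin{cases}\langle a,w\rangle,&a\ne0,\\ D/16,&a=0.\end{cases}\tag{4}$$
The solver is exact and breaks ties in a fixed order, with spikes last. So the user takes $b$ exactly when $v(b,w)>\max_{a\in\mathcal B}v(a,w)$. In that case we say that $w$ *exposes* $b$. Otherwise the user's actions do not depend on $b$.

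**Lemma 3.** Assume the hypotheses of Theorem 4 for the sphere version, and those of Theorem 2 for the guarded version.

1. Every action has $\|a\|^2\le D$, and every decoy has $v(a,\omega)\le D/16$.
2. A fixed well-defined model exposes a uniformly random spike with probability at most $e^{-\iota}\le1/(32K)$.
3. In the guarded version, this probability is at most $e^{-2L}$, where $L=D/(4096\kappa^2)\ge\iota$.

*Proof.* In the sphere version, $D\ge2048\iota$ gives $r\le\sqrt D/16$, which proves part 1. Exposure requires $\langle b,w\rangle>r\|w\|/2$. By (E4), this has probability at most $e^{-r^2/8}=e^{-\iota}$.

In the guarded version, part 1 is immediate. Exposure requires $\langle b,w\rangle>D/16$, while $\|w\|^2\le4\kappa^2D$. By (E4), its probability is at most $\exp(-D/(2048\kappa^2))=e^{-2L}$. The bound on $\kappa$ and $D\ge dH/4$ give $L\ge\iota$. $\square$

### C.2 The Shadow Process

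Fix a learner and a real number $N\ge0$. The *shadow process* differs from the real interaction in two ways:

- Every menu is just $\mathcal B$.
- If the learner is about to exceed $N$ exploration episodes, it publishes $\theta=0$ from then on.

Let $\mathcal F_k$ consist of the learner's random seed and the first $k-1$ shadow trajectories. Let $\mathcal I=I(\omega;\mathcal F_{K+1})$ be the mutual information. Set $r_0=r$ in the sphere version and $r_0=0$ in the guarded version.

**Lemma 4.** $\mathcal I\le3\eta^2(Kr_0^2+ND)/n$.

*Proof.* We use the coordinate-flipping argument from Assouad's method. Let $\mathbb P_\omega$ be the law of $\mathcal F_{K+1}$ given $\omega$, and let $\omega^{(i)}$ be $\omega$ with coordinate $i$ flipped. Independence of the coordinates and convexity of KL give
$$\mathcal I\le\sum_iI(\omega_i;\mathcal F_{K+1}\mid\omega_{-i})\le\frac12\sum_i\mathbb E\,\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^{(i)}}).$$

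An episode with first action $a$ tests the block containing $i$ with probability $1/n$. In that case, flipping $\omega_i$ changes the mean of the observed sign by $2\eta|a_i|$. For two signs with means $p,q\in[-\frac12,\frac12]$,
$$\mathrm{KL}\le\frac{(p-q)^2}{1-q^2}\le\frac43(p-q)^2.$$
By the chain rule, the episode therefore contributes at most $\frac{8\eta^2}{3n}\mathbb E\|a\|^2$ to the bound on $\mathcal I$. User episodes have $\|a\|=r_0$, and at most $N$ episodes are exploratory. $\square$

We now construct the secrets, by a discrete analogue of the Knothe–Rosenblatt rearrangement. Let $\mu_k$ be the distribution on $\{\pm1\}^D$ proportional to the likelihood of the transitions observed before episode $k$. Define
$$m_{k,i}=\mathbb E_{\omega'\sim\mu_k}[\omega_i'\mid\omega'_{<i}=\omega_{<i}].$$
Using fresh independent coins, user $k$ draws signs $b_{k,1},\dots,b_{k,D}$ with
$$\mathbb E[b_{k,i}\mid\omega,\text{past}]=\tfrac12(\omega_i-m_{k,i}).\tag{5}$$
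This rule uses only $\omega$ and past trajectories, so it is admissible. We also generate these secrets in the shadow process, where they have no effect.

**Lemma 5.** In the shadow process, $b_k$ is uniform on $\{\pm1\}^D$ given $\mathcal F_k$, and
$$\mathbb E\langle b_k,\omega\rangle\ge D/2-\mathcal I.$$

*Proof.* In the shadow process, all actions are functions of the seed and earlier observations. Hence $\mu_k$ is the posterior of $\omega$ given $\mathcal F_k$.

The signs $b_{k,<i}$ are generated from $\mathcal F_k$, $\omega_{<i}$ and independent coins. Therefore
$$\mathbb E[b_{k,i}\mid\mathcal F_k,\omega_{<i},b_{k,<i}]=\tfrac12\big(\mathbb E[\omega_i\mid\mathcal F_k,\omega_{<i}]-m_{k,i}\big)=0.$$
Each sign is thus fair given $\mathcal F_k$ and the earlier signs, which proves uniformity.

Next, (5) gives
$$\mathbb E[b_{k,i}\omega_i]=\tfrac12(1-\mathbb E[m_{k,i}\omega_i])=\tfrac12(1-\mathbb E\,m_{k,i}^2).$$
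The chain rule and Pinsker's inequality give
$$\tfrac12\sum_i\mathbb E\,m_{k,i}^2\le\mathbb E\,\mathrm{KL}(\mu_k\|\mathrm{Unif})=I(\omega;\mathcal F_k)\le\mathcal I.$$
Summing over $i$ finishes the proof. $\square$

**Coupling.** Generate the secrets either by (5) or by $b_k=\omega$. Run the real and shadow processes with the same $\omega$ and the same randomness. Define two events:

- $E_1$: in the shadow process, the model published in some episode $k$ exposes $b_k$.
- $E_2$: in the real process, the learner explores more than $N$ times.

By induction on $k$, the processes coincide outside $E_1\cup E_2$. There, (4) and Lemma 3 give
$$\text{cost of episode }k\ \ge\ \tfrac\eta2\big(\langle b_k,\omega\rangle-D/16\big).\tag{6}$$
This also holds for exploration episodes, since $\eta D/2\le H$. All costs are nonnegative, so we also have
$$\mathrm{Reg}(K)\ge NH\,\mathbb P(E_2).\tag{7}$$

### C.3 Proof of Theorems 2(a) and 4

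Generate the secrets by (5), and put
$$\eta_1=\Big(\frac H{dK}\Big)^{1/3},\qquad\eta_2=\Big(\frac{Dn}{192K\iota}\Big)^{1/2}.$$
Take $\eta=\eta_1$ in the guarded version and $\eta=\min\{\eta_1,\eta_2\}$ in the sphere version. The assumed lower bounds on $K$ imply (3).

Set $N=n/(24\eta^2)$. Lemma 4 gives $\mathcal I\le D/8+D/8$. By Lemma 5, $\mathbb E\langle b_k,\omega\rangle\ge D/4$ in the shadow process.

The shadow model of episode $k$ is a function of $\mathcal F_k$. Lemmas 3 and 5 and a union bound therefore give $\mathbb P(E_1)\le1/32$.

If $\mathbb P(E_2)>1/32$, then (7) and $\eta\le\eta_1$ give
$$\mathrm{Reg}(K)\ge\frac{nH}{768\eta^2}\ge\frac{KD\eta}{768}.$$
Otherwise $\mathbb P(E_1\cup E_2)\le1/16$. Since $\langle b_k,\omega\rangle\le D$, inequality (6) shows that each episode has expected cost at least
$$\frac\eta2\Big(\frac D4-\frac D{16}-\frac D{16}\Big)=\frac{\eta D}{16}.$$

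In both cases $\mathrm{Reg}(K)\ge KD\eta/768$. The theorems follow from $n\ge H/4$ and
$$KD\eta_1=n\,d^{2/3}H^{1/3}K^{2/3},\qquad KD\eta_2=d^{3/2}n^2\sqrt{K/(192\iota)}.\qquad\square$$

### C.4 Proof of Theorems 2(b) and 2(c)

Use the guarded version with $b_k=\omega$ for all $k$, so that the reward is fixed. Set
$$N=\frac{nL}{12\eta^2D}=\frac n{49152\,\kappa^2\eta^2}.$$
Lemma 4 gives $\mathcal I\le L/4$.

The event $E_1$ is determined by $(\omega,\mathcal F_{K+1})$. Under the product of the two marginals, Lemma 3 bounds its probability by $Ke^{-2L}\le e^{-L}$. By (E5) and $L\ge\log32$,
$$\mathbb P(E_1)\le(\mathcal I+\log2)/L\le1/2.$$

If $\mathbb P(E_2)>1/4$, then (7) gives regret at least $NH/4$. Otherwise, with probability at least $1/4$, inequality (6) shows that every episode costs at least $15\eta D/32$. The regret is then at least $KD\eta/9$.

For (b), take $\eta=\kappa^{-2/3}\eta_1$. Then (3) holds and $nH/(\kappa\eta)^2=KD\eta$, so both cases give the claimed bound.

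For (c), take $\eta=1/(\kappa d)$. The event $E_2$ is empty, so the regret is at least $Kn/(9\kappa)$. $\square$

*Remark.* All these bounds remain true if users also report the rewards they collected and the value their solver predicted. Until a secret is exposed, both are known functions of the published model and the trajectory.

### C.5 Proof of Corollary 1

Use the sphere version with $n=1$, $D=d$ and $N=0$. Replace $\iota$ by $\log(32KQ)$ and take $\eta=\eta_2$. Round $k$ offers the set $(\mathcal B\cup\{b_k\})/\sqrt d$, with $b_k$ drawn by (5). The parameter is $\eta\sqrt d\,\omega$, whose norm $\eta d$ is at most $1/2$ because $K\ge d^3$. The reward of action $a/\sqrt d$ is a sign with mean $\eta\langle a,\omega\rangle$.

In the shadow process the oracle optimizes over the decoys only. All $Q$ queries of round $k$ are then functions of $\mathcal F_k$, even if they are adaptive. The proof of Lemma 3 for the sphere version applies to every $w\in\mathbb R^d$. With Lemma 5, it shows that some query exposes a secret with probability at most $KQe^{-\iota}=1/32$. Outside this event the real and shadow processes coincide.

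Lemma 4 gives $\mathcal I\le d/8$, so $\mathbb E\langle b_k,\omega\rangle\ge3d/8$. The expected regret of each round is at least
$$\eta\Big(\frac{3d}8-\frac d{16}-\frac d{32}\Big)\ge\frac{\eta d}4.$$
Multiplying by $K$ proves the corollary. $\square$

## D Improved Bound with Disclosed Rewards

We prove Theorem 5. Let $\mathcal M$ be a product of $H$ copies of a $1/K$-net of the unit ball, with $\log|\mathcal M|\le dH\iota$. Set $\gamma=\sqrt{d\iota/(HK)}$. In episode $k$, publish a draw from
$$p_k(\theta)=\frac1{W_k}\exp\Big(\gamma\sum_{t<k}V^*(\theta,R_t)\Big),\qquad\theta\in\mathcal M\cap\mathcal C_k,$$
where $W_k$ is the normalizing sum.

Choose $\bar\theta\in\mathcal M$ within $1/K$ of $\theta^*$ in every block. Then
$$\|\bar\theta_h-\theta_h^*\|_{\Lambda_{k,h}}\le\sqrt{\lambda+K/4}\,/K\le\beta,$$
so $\bar\theta\in\mathcal C_{K+1}$ on $\mathcal E$. The cost of episode $k$ is the sum of three terms:
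$$\big[V^*(\theta^*,R_k)-V^*(\bar\theta,R_k)\big]+\big[V^*(\bar\theta,R_k)-V^*(\tilde\theta_k,R_k)\big]+\big[V^*(\tilde\theta_k,R_k)-V^{\pi_k}(\theta^*,R_k)\big].$$

The first term is at most $H^{3/2}/K$, by the first inequality in (1).

In the second term, $\tilde\theta_k$ and $R_k$ are independent given the past. We may therefore replace $V^*(\tilde\theta_k,R_k)$ by $J_k=\sum_\theta p_k(\theta)V^*(\theta,R_k)$ without changing the expectation. The sets $\mathcal C_k$ are nested, so on $\mathcal E$, (E4) gives
$$W_{k+1}\le W_k\exp(\gamma J_k+\gamma^2H^2/8).$$
Since $W_1\le|\mathcal M|$ and $\bar\theta$ contributes to $W_{K+1}$,
$$\sum_k\big[V^*(\bar\theta,R_k)-J_k\big]\le\frac{dH\iota}\gamma+\frac{\gamma KH^2}8\le2H^{3/2}\sqrt{d\iota K}.$$

On $\mathcal E$, the third term is at most $\epsilon_{\rm opt}+3H\beta\sqrt{U_k(\pi_k)}$. By (2), the expected sum of these bounds is at most $K\epsilon_{\rm opt}+3H\beta\sqrt{2dH\iota K}$.

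The complement of $\mathcal E$ adds at most $2H$. Summing the three bounds proves the theorem. $\square$

## E Auxiliary Lemmas

The following facts are standard.

**(E1) Covering.** A Euclidean ball of radius $R$ in $\mathbb R^d$ contains a $\zeta$-net with at most $(1+2R/\zeta)^d$ points.

**(E2) Ville's inequality.** A nonnegative supermartingale that starts at 1 ever reaches $1/\delta$ with probability at most $\delta$.

**(E3) Gaussians.** For $g\sim\mathcal N(0,I_d)$ and $t\ge0$, we have $\mathbb P(\|g\|>\sqrt d+t)\le e^{-t^2/2}$. For positive definite $S$,
$$\chi^2\big(\mathcal N(x,S)\,\|\,\mathcal N(y,S)\big)=\exp\big(\|x-y\|^2_{S^{-1}}\big)-1.$$

**(E4) Hoeffding's bounds.** If $X\in[0,H]$, then $\mathbb Ee^{\gamma X}\le\exp(\gamma\mathbb EX+\gamma^2H^2/8)$. If $b$ is uniform on $\{\pm1\}^D$ and $t\ge0$, then $\mathbb P(\langle b,w\rangle>t\|w\|)\le e^{-t^2/2}$.

**(E5) Divergences.** For probability measures $P$ and $P'$,
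$$2\,\mathrm{TV}(P,P')^2\le\mathrm{KL}(P\|P')\le\chi^2(P\|P').$$
For every event $E$, we also have $P(E)\log(1/P'(E))\le\mathrm{KL}(P\|P')+\log2$.
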